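# The Price of Foresight in Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker in the nasty noise model reads an entire sample before corrupting part of it. An *online* attacker, such as the strong $p$-budget attacker of Mahloujifar, Diochnos and Mahmoody (ALT'18), must decide the fate of each example before seeing the next. We determine how many samples this difference can cost.

Suppose a statistical task over a domain $\mathcal X$ can be solved with $m$ samples when a $p$ fraction is corrupted online. We show that it can be solved under nasty noise of any rate $\varepsilon\le p/2$ with
$$O\big(m+m\varepsilon\log|\mathcal X|/p^2\big)$$
samples, by running the same algorithm on a random subsample. For small $p$, large $m$ and large domains, we prove a matching lower bound against all algorithms. The best previous general bound, due to Blanc and Valiant, is a higher-degree polynomial in $m$ and $\log|\mathcal X|$.

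For testing and estimation we remove the dependence on the domain whenever $\varepsilon<p/2$, and we show that this is impossible whenever $\varepsilon>p/2$. When $\varepsilon/p$ is a constant below $1/2$, the worst-case cost is $\Theta(m/p)$ samples. Our upper bounds come from an online tampering attack that reproduces a subsample of any nasty attack.

## 1 Introduction

Valiant's model of malicious noise [Val85], studied in depth by Kearns and Li [KL93], lets an adversary supply a random fraction of a learner's examples while they are being generated. Bshouty, Eiron and Kushilevitz [BEK02] later introduced *nasty* noise, in which the adversary reads the complete sample and then rewrites a fraction of it. Under the name strong contamination, this has become a standard model in algorithmic robust statistics [DKK+16].

The nasty adversary has two advantages over Valiant's. It chooses which examples to corrupt after looking at them. It also has *foresight*: what it writes in the first position may depend on the last example. This paper is about the second advantage.

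**Online attacks.** Mahloujifar, Diochnos and Mahmoody [MDM18] defined an attacker that has the first advantage but not the second. Their strong $p$-budget attacker inspects each example on arrival and may replace it, up to a $p$ fraction in total. Against such an attacker, an algorithm can form a hypothesis from early examples and check it on later ones, because the later clean examples are independent of the hypothesis. A nasty attacker can instead plant a hypothesis that overfits the examples on which it will be checked.

**The power of adaptivity.** Earlier work mostly compares nasty attackers with *oblivious* ones, who corrupt the distribution before any sample is drawn. Blanc, Lange, Malik and Tan [BLMT22] asked whether the two are equivalent. Blanc and Valiant [BV25] proved that they are, up to a polynomial. Their reduction subsamples from $\mathrm{poly}(m,\log|\mathcal X|)$ examples, of order $m^4\log^2|\mathcal X|$ in their original analysis. As they point out, this also covers every partially adaptive attacker between the two extremes.

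The overhead matters. It is constant for testing between two fixed distributions, after a constant-factor change in the rate [VPJ26]. But adaptivity provably raises the sample complexity of Gaussian mean testing [CHL+23] and of uniformity testing [ASZ21], and on infinite domains it can destroy learnability [LBK25]. These works leave the following question open.

> If a task can be solved with $m$ samples against online attackers, how many samples can it require against nasty ones?

### 1.1 Our Results

**The price of foresight for general tasks.** Suppose an algorithm uses $m$ samples and withstands online attacks of rate $p$, where $m$ exceeds a threshold that depends only on the rates. For every $\varepsilon<p$, running it on a random subsample of
$$n=O\left(m+\frac{m\,\varepsilon\log|\mathcal X|}{(p-\varepsilon)^2}\right)$$
examples withstands nasty noise of rate $\varepsilon$ (Corollary 2). Conversely, some tasks require $\Omega(m\varepsilon\log|\mathcal X|/p^2)$ examples, whatever algorithm is used (Theorem 8). For $\varepsilon\le p/2$, small $p$, and large $m$ and $|\mathcal X|$, this answers the question up to an absolute constant.

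**Testing and estimation.** For hypothesis testing, and for estimation in any metric with a factor of two lost in accuracy, we show that
$$n=O\left(m+\frac{m\,\varepsilon}{(p-2\varepsilon)^2}\right)$$
examples suffice for every $\varepsilon<p/2$, even on an infinite domain (Corollary 3). When $\varepsilon/p$ is a constant below $1/2$, this is $O(m/p)$, which is optimal (Theorem 9).

The threshold $p/2$ is exact. For every $\varepsilon>p/2$, there is a testing problem that is solvable against online attacks of rate $p$ but not against nasty noise of rate $\varepsilon$, however large the sample (Theorem 12). For testing with $\varepsilon\ll p$, our bounds differ by a factor of $p/\varepsilon$, and we leave this gap open.

**Comparison with oblivious attackers.** The reduction of [BV25] assumes less than ours, since it needs only robustness to oblivious attackers, and it loses nothing in the rate. Our stronger assumption is necessary for Corollary 3. At a constant distance and a small constant corruption rate, uniformity testing on $k$ points takes $O(k/\log k)$ samples against oblivious attackers [VV11], but $\Omega(k)$ against nasty ones [ASZ21]. Corollary 3 implies that no such gap exists between online and nasty attackers: at fixed rates $\varepsilon<p/2$, foresight costs every testing problem at most a constant factor.

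#### 1.1.1 Ideas behind the simulation

Our starting point is the method behind the biasing attacks of [MDM18]. One first fixes the joint distribution that the tampered sequence should have, written as a reweighting of the product distribution. One then accepts or rejects each arriving example according to the *partial averages* of the weight. The ratios of consecutive partial averages telescope, so these local decisions produce exactly the chosen distribution.

**Our approach.** We take the target distribution to be that of $m$ random items from a sample of size $n$ that a nasty attacker has corrupted. An online attack that produces this distribution shows that every online-robust algorithm works on the subsample.

The difficulty is the budget. In [MDM18] the weight varies by a factor of at most $1/(1-p)$, which bounds every ratio directly. Our weight can vary exponentially, and the target need not even have a density.

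We use the unseen examples instead. A prefix of the subsample carries only $O(\varepsilon m\log|\mathcal X|)$ nats of information about them, and this information is spread over at least $n-m$ examples. Hence the next item is within distance about $\varepsilon+\sqrt{\varepsilon m\log|\mathcal X|/n}$ of a fresh sample. The online attacker pays for this distance with replacements, so it never accumulates as simulation error. This is why $n$ can be linear in $m$.

**Borrowed ingredients.** Step-by-step optimal coupling goes back to Marton [Mar86], and online attacks guided by ratios of partial averages also appear in [EMM20]. Subsampling as a defense is due to [BLMT22, BV25], and the analysis in [BV25] is also information-theoretic. That conditioning barely affects an average coordinate is familiar from parallel repetition [Raz98]. Corollary 3 uses the intersection argument behind resilience [SCV18]. Our lower bounds use the indistinguishability method of [KL93], together with inserted points that depend on the rest of the sample, as in [BV25, LBK25].

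## 2 Preliminaries

**Notation.** Domains are finite or countable. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy in nats, and $(n)_j=n(n-1)\cdots(n-j+1)$. An *$m$-subsample* of a list is a sequence of $m$ of its items, drawn uniformly without replacement.

**Definition 1 (Tasks).** A *task* consists of a class of distributions on $\mathcal X$ and, for each $D$ in the class, a set of valid outputs. In an *estimation task with accuracy $\alpha$*, each $D$ has a parameter $\theta(D)$ in a metric space, and the valid outputs are the points within distance $\alpha$ of $\theta(D)$. A *testing task* is the case $\theta(D)\in\{0,1\}$ and $\alpha=0$.

**Definition 2 (Online and nasty attackers).** An attacker of rate $p$ receives $x\sim D^m$ and outputs a sequence $z\in\mathcal X^m$ that differs from $x$ in at most $pm$ positions. A *nasty* attacker is subject to no other restriction. An *online* attacker must output $z_t$ after seeing $x_t$ and before seeing $x_{t+1}$. An attacker is *clean* if its outputs always lie in the support of $D$.

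**Definition 3 (Solvability).** A task is *online-solvable* at a given rate and sample size if some algorithm fails with probability at most $1/10$, for every $D$ in the class and every online attacker of that rate. It is *nasty-solvable* if the same holds for nasty attackers, with failure probability at most $1/3$.

**Definition 4 (Editors).** For integers $0\le r'\le r\le n$, an *$(r,r')$-editor* is a randomized procedure that reads $x\in\mathcal X^n$, discards exactly $r$ of its items, and adds exactly $r'$ items. The retained items are called *old* and the added items *new*.

**Remarks on the definitions.** Attackers may be randomized, keep state, and depend on $D$ and on the algorithm. They do not see the algorithm's coins. The strong $p$-budget attackers of [MDM18] are clean online attackers.

Up to the order of its output, a nasty attacker of rate $\varepsilon$ on $n$ samples is an $(r,r)$-editor with $r=\lfloor\varepsilon n\rfloor$. Any unused budget can be spent replacing items by copies of themselves.

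### 2.1 Standard Inequalities

We use Hoeffding's inequality, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following facts.

**Fact A (Superadditivity).** If $Q$ is a distribution on $\mathcal X^j$ and $\nu$ is the average of its $j$ marginals, then $j\cdot\mathrm{KL}(\nu\|D)\le\mathrm{KL}(Q\|D^j)$.

**Fact B (Ville's inequality).** A nonnegative supermartingale that starts at $1$ ever reaches $1/\gamma$ with probability at most $\gamma$.

**Fact C (Chernoff bound).** Suppose each of $c_1,\dots,c_m\in\{0,1\}$ has conditional mean at most $p'<p$ given its predecessors. Then $\Pr[\sum_t c_t>pm]\le e^{-m(p-p')^2/(2p)}$.

## 3 Simulating Nasty Noise by Online Attacks

### 3.1 The Statement of Results

**Theorem 1 (Online simulation).** Let $0<\varepsilon<p\le1/2$, $g=p-\varepsilon$ and $\gamma\in(0,1)$. Consider an $(r,r')$-editor acting on $x\sim D^n$, with $r\le\varepsilon n$. If $r'=0$, put $\Lambda=9$. Otherwise assume that $\mathcal X$ is finite, and put $\Lambda=9+\ln|\mathcal X|$. Suppose that
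$$m\ge\max\left\{\frac1\varepsilon,\ \frac{8p\ln(1/\gamma)}{g^2}\right\},\qquad n\ge m\left(4+\frac{8\varepsilon\Lambda}{\gamma g^2}\right).\tag{1}$$
Then there is an online attacker of rate $p$ on $D^m$ whose output is within total variation distance $3\gamma$ of an $m$-subsample of the edited sample. If $r'=0$, the distance is at most $2\gamma$ and the attacker is clean.

We prove the theorem in Sections 3.2 and 3.3, after deriving its consequences.

**Corollary 2 (All tasks).** Let $0<\varepsilon<p\le 1/2$, and assume (1) with $\Lambda=9+\ln|\mathcal X|$. Suppose an algorithm $A$ uses $m$ samples and fails with probability at most $\beta$ against online attackers of rate $p$. Then running $A$ on an $m$-subsample of $n$ examples fails with probability at most $\beta+3\gamma$ against nasty attackers of rate $\varepsilon$.

*Proof.* View the nasty attacker as an editor. By Theorem 1, the input of $A$ is within distance $3\gamma$ of the output of an online attacker of rate $p$. ∎

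**Corollary 3 (Testing and estimation on any domain).** Let $0<2\varepsilon<p\le1/2$ and $m\ge\max\{1/\varepsilon,\ 28p/(p-2\varepsilon)^2\}$. Suppose an estimation task with accuracy $\alpha$ is online-solvable at rate $p$ with $m$ samples, even if only against clean attackers. Then the task with accuracy $2\alpha$ is nasty-solvable at rate $\varepsilon$ with any
$$n\ge m\left(4+\frac{4320\,\varepsilon}{(p-2\varepsilon)^2}\right)$$
samples. In particular, this holds for every testing task.

*Proof.* Let $A$ be the given algorithm and let $r=\lfloor\varepsilon n\rfloor$. Call $x\in\mathcal X^n$ *good for $y$* if the following holds for every set of $n-2r$ positions: on an $m$-subsample of those positions, $A$ outputs a point within $\alpha$ of $y$ with probability greater than $1/2$.

Consider the $(2r,0)$-editor that retains a violating set of positions whenever $x$ is not good for $\theta(D)$. Apply Theorem 1 with $2\varepsilon$ in place of $\varepsilon$ and with $\gamma=1/30$. It gives
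$$\tfrac12\Pr_{x\sim D^n}[x\text{ is not good for }\theta(D)]\le\tfrac1{10}+\tfrac2{30}=\tfrac16 .$$
So $x$ is good for $\theta(D)$ with probability at least $2/3$. Assume that it is.

Given the corrupted sample $z$, the new algorithm finds any pair $(x',y)$ such that $x'$ differs from $z$ in at most $r$ positions and is good for $y$. It outputs $y$. The pair $(x,\theta(D))$ qualifies, so some pair is found.

The sequences $x$ and $x'$ agree on some $n-2r$ positions. On a subsample of these positions, the output of $A$ is within $\alpha$ of $y$ with probability above $1/2$, and within $\alpha$ of $\theta(D)$ with probability above $1/2$. Some output satisfies both conditions, so $y$ is within $2\alpha$ of $\theta(D)$. ∎

### 3.2 The Online Attack (Ideal Version)

We first ignore the budget. Consider the following *target experiment*. Draw $x\sim D^n$, apply the editor, and take an $m$-subsample of the resulting $N=n-r+r'$ items. The *history* $H_t$ records, for each of the first $t$ draws, its value and whether it is old or new.

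For a history $h$ of length $t$, let $P(h)=\Pr[H_t=h]$. If $t<m$ and $P(h)>0$, let $q_h$ be the conditional distribution of the next value, and put
$$\Delta(h)=\mathrm{TV}(q_h,D).$$

**Construction 1 (Ideal attack).** The attacker maintains a history $h$, initially empty. When an example $w\sim D$ arrives, it does the following.

1. With probability $\min\{1,q_h(w)/D(w)\}$, set $z=w$.
2. Otherwise *reject* $w$, and draw $z$ from the distribution $(q_h-D)_+/\Delta(h)$.
3. Output $z$. Privately draw the mark "old" or "new" from its conditional distribution in the target experiment, given $h$ and the next value $z$. Append $z$ and the mark to $h$.

When $r'=0$, the target has a density $f$ with respect to $D^m$. Then $q_h(w)/D(w)=\hat f[h,w]/\hat f[h]$, where $\hat f$ denotes the average of $f$ over continuations of a prefix. These are the partial averages of [MDM18].

**Claim 4.** The history produced by Construction 1 is distributed as $H_m$. Given the entire past of the attack, the next example is rejected with probability $\Delta(h)$.

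*Proof.* The arriving example is independent of the past. It is therefore rejected with probability $\sum_w(D(w)-q_h(w))_+=\Delta(h)$, and the output has distribution $\min\{D,q_h\}+(q_h-D)_+=q_h$. Together with step 3, this shows that $h$ is extended to $h'$ with probability $P(h')/P(h)$. The product of these ratios telescopes. ∎

### 3.3 Keeping the Ideal Attack within Budget

We now bound $\Delta(h)$. Fix a history $h$ of length $t<m$ with $P(h)>0$. Let it contain $j$ old items and $k$ new ones.

In the target experiment, choose a uniformly random position of $x$ among the $n-j$ positions not yet drawn, *including those that the editor discarded*. Let $\nu_h$ be the distribution of the value at that position, given $H_t=h$. We compare $q_h$ with $\nu_h$, and then $\nu_h$ with $D$.

**Lemma 5.** $\mathrm{TV}(q_h,\nu_h)\le\varepsilon n/(n-m)$.

*Proof.* Condition further on $x$, on the edit, and on the identities of the items drawn. The next draw is uniform on a set of $N-t\le n-j$ items. The undrawn positions of $x$ form a set of $n-j$ items. The two sets share $n-j-r$ items, so the uniform distributions on them are at distance $r/(n-j)\le\varepsilon n/(n-m)$. Passing from items to values, and averaging over the extra conditioning, cannot increase the distance. ∎

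To measure how much $h$ reveals, define the reference weight
$$R(h)=(1-\varepsilon)^j\left(\frac{\varepsilon}{|\mathcal X|}\right)^k D(h),$$
where $D(h)$ is the product of the $D$-probabilities of the old values in $h$. Put
$$L(h)=6\varepsilon m+k\ln(4|\mathcal X|)+\ln\frac{R(h)}{P(h)}.$$
If $r'=0$, then $k=0$ and all expressions involving $|\mathcal X|$ are omitted.

**Lemma 6.** $\mathrm{KL}(\nu_h\|D)\le L(h)/(n-m)$.

*Proof.* Let $I$ be the ordered tuple of positions of the $j$ old items drawn. Let $y\in\mathcal X^{n-j}$ list the values of $x$ at the other positions.

For fixed $x$ and a fixed edit, each sequence of $t$ distinct items is drawn with probability $1/(N)_t$. At most $r^k$ such sequences yield a given pair $(h,I)$, and none does unless $x_I$ equals the sequence of old values in $h$. Therefore
$$\Pr[H_t=h,\ I,\ y]\le D(h)\,D^{n-j}(y)\,\frac{r^k}{(N)_t}.$$
Summing over the $(n)_j$ tuples $I$ and dividing by $P(h)$ gives
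$$\frac{\Pr[y\mid H_t=h]}{D^{n-j}(y)}\le\frac{(n)_j\,r^k}{(N)_t}\cdot\frac{D(h)}{P(h)}.\tag{2}$$

Since $\varepsilon\le1/2$ and $m\le n/4$, we have $N-i\ge n/4$ for all $i<t$. Hence
$$\frac{(n)_j\,r^k}{(N)_t}=\prod_{i=0}^{j-1}\frac{n-i}{N-i}\ \prod_{i=j}^{t-1}\frac r{N-i}\le(1+4\varepsilon)^j(4\varepsilon)^k.$$
Moreover, $1/(1-\varepsilon)\le e^{2\varepsilon}$ gives $D(h)\le e^{2\varepsilon j}(|\mathcal X|/\varepsilon)^kR(h)$.

So the right side of (2) is at most $e^{L(h)}$, and the conditional distribution of $y$ has relative entropy at most $L(h)$ with respect to $D^{n-j}$. The average of its marginals is $\nu_h$, so Fact A proves the lemma. ∎

**Lemma 7.** With probability at least $1-2\gamma$, we have $L(H_t)\le\varepsilon m\Lambda/\gamma$ for all $t<m$. If $r'=0$, the probability is at least $1-\gamma$.

*Proof.* The reference weights of the one-step extensions of $h$ sum to at most $R(h)$. Thus $R(H_t)/P(H_t)$ is a nonnegative supermartingale starting at $1$. By Fact B, it stays below $1/\gamma$ except with probability $\gamma$.

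The expected number of new items in $H_m$ is $mr'/N\le mr/n\le\varepsilon m$. By Markov's inequality, this number is at most $\varepsilon m/\gamma$ except with probability $\gamma$. It is always zero if $r'=0$.

Outside these exceptional events,
$$L(H_t)\le6\varepsilon m+\frac{\varepsilon m}\gamma\ln(4|\mathcal X|)+\ln\frac1\gamma ,$$
where the middle term is absent if $r'=0$. Since $\varepsilon m\ge1$, we have $\ln(1/\gamma)\le\varepsilon m/\gamma$. The lemma follows from $6+\ln4+1<9$. ∎

**Putting things together.** By (1), $n-m\ge8\varepsilon m\Lambda/(\gamma g^2)$. On the event of Lemma 7, Lemmas 5 and 6 and Pinsker's inequality give, for every $t<m$,
$$\Delta(H_t)\le\varepsilon+\frac{\varepsilon m}{n-m}+\sqrt{\frac{\varepsilon m\Lambda}{2\gamma(n-m)}}\le\varepsilon+\frac g4+\frac g4=p-\frac g2 .$$

Run Construction 1. Let $c_t$ indicate that step $t$ is a rejection and that $\Delta(H_{t-1})\le p-g/2$. By Claim 4 and Fact C,
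$$\Pr\Big[\sum_tc_t>pm\Big]\le e^{-mg^2/(8p)}\le\gamma .$$
On the event of Lemma 7, this sum counts all rejections. So the ideal attack rejects more than $pm$ examples with probability at most $3\gamma$, or at most $2\gamma$ if $r'=0$.

The final attacker follows Construction 1 until a rejection would exceed the budget, and from then on changes nothing. It differs from the ideal attack only on the event just bounded. If $r'=0$, every $q_h$ is supported inside the support of $D$, so the attacker is clean. This proves Theorem 1. ∎

## 4 Optimality of the Reductions

We now show that no algorithm improves on the bounds of Section 3 in the regimes described in the introduction. In each construction, some examples are hints and the others can be used to check the hints. An online attacker cannot make a false hint pass the check, but a nasty attacker can. We do not optimize constants.

### 4.1 Definitions

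For $v,v'\in\{\pm1\}^\ell$, write $\operatorname{cor}(v,v')=\langle v,v'\rangle/\ell$.

**Construction 2 (Hints and measurements).** Let $p\le10^{-4}$ and let $m$ be even. Let $K,d,\lambda$ be positive integers with $200pm\le Kd\le201pm$. Put
$$\ell=d\lambda,\qquad a=50p,\qquad\pi=20Kd/m\le4020p<1/2 .$$
A *secret* is a tuple $s=(s_1,\dots,s_K)$ with $s_j\in\{\pm1\}^\ell$. Each $s_j$ is divided into $d$ *chunks* of $\lambda$ signs. For $\sigma\in\{\pm1\}$, an example from $D_{s,\sigma}$ is drawn as follows.

- With probability $\pi$, it is a *hint*: a uniform pair $(j,i)\in[K]\times[d]$, together with the $i$th chunk of $s_j$.
- Otherwise it is a *measurement* $(u,b)$. Here $u\in[\ell]$ is uniform, and given $u$, the vector $b\in\{\pm1\}^K$ has independent coordinates with $\mathbf E[b_j]=\sigma a\,s_{j,u}$.

### 4.2 Our Results

**Theorem 8 (General tasks).** There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le p\le10^{-4}$, let $m$ be even and sufficiently large, and let $M\ge m^22^{Cp/\varepsilon}$. Some task on a domain of size $M$ is online-solvable at rate $p$ with $m$ samples, but is not nasty-solvable at rate $\varepsilon$ with any $n\le c\,m\varepsilon\ln M/p^2$ samples.

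**Theorem 9 (Testing).** There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le p\le10^{-4}$, and let $m$ be even and sufficiently large. Some testing task is online-solvable at rate $p$ with $m$ samples, but is not nasty-solvable at rate $\varepsilon$ with any $n\le c\,m\varepsilon^2/p^3$ samples.

Both proofs use the next two lemmas.

**Lemma 10 (Checking hints).** For sufficiently large $m$, there is an algorithm that takes $m$ samples from $D_{s,\sigma}$, corrupted online at rate $p$, and outputs vectors $\hat s_j\in\{\pm1\}^\ell$ and numbers $\hat c_j$. With probability at least $0.9$, both of the following hold.

1. At least $98\%$ of the $Kd$ chunks of $\hat s$ are correct.
2. For every $j$, $|\hat c_j-\sigma\operatorname{cor}(\hat s_j,s_j)|\le0.2$.

*Proof.* Set each chunk of $\hat s$ according to its first hint in the first half of the sample, and arbitrarily if there is none.

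A chunk has no hint in the clean first half with probability $(1-20/m)^{m/2}\le e^{-10}$. By Markov's inequality, at most $1\%$ of the chunks are in this situation, except with probability $0.005$. Each changed example affects at most two chunks, so the attacker affects at most $2pm\le Kd/100$ chunks. This gives item 1.

Let $\psi_j$ equal $b_j\hat s_{j,u}$ on a measurement $(u,b)$, and $0$ on every other point. Let $\hat c_j$ be the average of $\psi_j$ over the second half of the sample, divided by $(1-\pi)a$.

Because the attacker is online, $\hat s$ is independent of the clean second half. Given $\hat s$, the mean of $\psi_j$ on a clean example is $(1-\pi)a\sigma\operatorname{cor}(\hat s_j,s_j)$. By Hoeffding's inequality, all $K\le m$ clean averages are within $p$ of their means, except with probability $2me^{-mp^2/4}\le0.05$. The attacker moves each average by at most $4p$. So the error in $\hat c_j$ is at most $5p/(a/2)=0.2$. ∎

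**Lemma 11 (Measurements reveal little).** Let $s$ be uniform and let $x\sim D_{s,\sigma}^n$. Let $W$ be $x$ with the chunk contents erased from all hints. Then the distribution of $W$ does not depend on $\sigma$. Given $W$, the signs $s_{j,u}$ are independent with means $\sigma\tau_{j,u}(W)$, for functions $\tau_{j,u}$ that do not depend on $\sigma$. Moreover,
$$\mathbf E|\tau_{j,u}|\le a\sqrt{2n/\ell},$$
and this remains true conditioned on a given position being a hint for a given chunk.

*Proof.* Condition on the type of every example and on its index, $(j,i)$ or $u$. These are independent of $s$, and their distribution does not depend on $\sigma$. Let $n_u$ be the number of measurements with index $u$.

The signs $\sigma s_{j,u}$ are independent and uniform. The rest of $W$ consists of $n_u$ independent readings of each such sign, with bias $a$. This proves the assertions about distributions.

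For a uniform sign, the expected absolute posterior mean equals the total variation distance between the two conditional distributions of the readings. A single reading has relative entropy $a\ln\frac{1+a}{1-a}\le4a^2$. By Pinsker's inequality, the distance is at most $a\sqrt{2n_u}$. Finally, $\mathbf E[n_u]\le n/\ell$, also under the stated conditioning, and Jensen's inequality completes the proof. ∎

*Proof of Theorem 8.* Take
$$d=\lfloor\varepsilon m/200\rfloor,\qquad K=\lceil200pm/d\rceil,\qquad\lambda=\lfloor\tfrac12\log_2M\rfloor .$$
For large $m$ we have $d\ge\varepsilon m/400$, $K=O(p/\varepsilon)$ and $\ell\ge2500$. For a suitable $C$, we also have $2^\lambda\ge m2^{K+1}$. The number of possible examples is then
$$Kd2^\lambda+\ell2^K\le m2^{K+1}2^\lambda\le4^\lambda\le M.$$
Pad the domain to size $M$.

*The task.* The distributions are the $D_{s,+1}$. A valid output consists of vectors $\hat s_1,\dots,\hat s_K\in\{\pm1\}^\ell$ and a set $J\subseteq[K]$ with $|J|\ge0.8K$, such that $\operatorname{cor}(\hat s_j,s_j)\ge0.4$ for every $j\in J$.

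*Online attackers.* Apply Lemma 10 and let $J=\{j:\hat c_j\ge0.6\}$. By item 1, at least $0.8K$ of the vectors have at most $10\%$ wrong chunks, and so have correlation at least $0.8$. By item 2, all of these enter $J$, and every member of $J$ has correlation at least $0.4$.

*Nasty attackers.* Let $s$ be uniform, and suppose $n\le\ell/(5000a^2)$. The attacker picks a uniform $j^*\in[K]$ and draws a fresh $s'_{j^*}$ from the conditional distribution of $s_{j^*}$ given $W$. It sets $s'_j=s_j$ for $j\ne j^*$, and rewrites the hints according to $s'$. If this would exceed its budget, it does nothing.

The expected number of hints about $j^*$ is $20dn/m\le\varepsilon n/10$. So the budget is exceeded with probability at most $0.1$. We charge this amount and analyze the attack without a budget.

For every value of $j^*$, the pair $(W,s')$ has the distribution of $(W,s)$. The corrupted sample is therefore independent of $j^*$. Hence the event that $|J|\ge0.8K$ and $j^*\notin J$ has probability at most $0.2$.

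Given $W$, $s'$, $j^*$ and the algorithm's coins, the coordinates of $s_{j^*}$ are still independent with means $\tau_{j^*,u}$. Bounding the conditional mean and standard deviation of the correlation, Lemma 11 gives
$$\mathbf E|\operatorname{cor}(\hat s_{j^*},s_{j^*})|\le a\sqrt{2n/\ell}+\ell^{-1/2}\le0.04 .$$
So this correlation reaches $0.4$ with probability at most $0.1$.

The algorithm therefore succeeds with probability at most $0.1+0.2+0.1<2/3$ on average over $s$, and hence for some $s$. Since $\ell/(5000a^2)=\Omega(m\varepsilon\ln M/p^2)$, the theorem follows. ∎

*Proof of Theorem 9.* Take $K=\lambda=1$ and $d=\ell=\lceil200pm\rceil$. The task is to determine $\sigma$ from samples of $D_{s,\sigma}$. By Lemma 10, the sign of $\hat c_1$ solves it against online attackers.

Let $s$ be uniform. If $\sigma=-1$, the nasty attacker does nothing. If $\sigma=+1$, then given $W$ the coordinates of $s$ are independent with means $\tau_{1,u}$. The attacker couples them, one coordinate at a time, to independent signs $s'_u$ with means $-\tau_{1,u}$. Under the optimal coupling, coordinate $u$ changes with probability $|\tau_{1,u}|$. The attacker then rewrites the hints according to $s'$, if its budget allows.

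Without a budget, the result is distributed exactly as a clean sample with $\sigma=-1$ and a uniform secret. By Lemma 11, the expected number of changed examples is at most
$$n\pi a\sqrt{2n/\ell}=O\big(n\,p^{3/2}\sqrt{n/m}\big).$$
This is at most $\varepsilon n/10$ when $n\le c\,m\varepsilon^2/p^3$. The budget is then exceeded with probability at most $0.1$, so the algorithm's inputs in the two cases are within total variation distance $0.1$. In one of the cases it fails with probability at least $0.45$. ∎

It remains to show that the restriction $\varepsilon<p/2$ in Corollary 3 cannot be relaxed.

**Theorem 12 (The threshold is $p/2$).** Let $0<p<1/2$ and $p/2<\varepsilon<1$. There is a testing task on a countable domain that is online-solvable at rate $p$ for every sufficiently large sample size, and that fails to be nasty-solvable at rate $\varepsilon$ for every sufficiently large sample size.

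*Proof.* Choose $\pi$ with $p<\pi<\min\{2\varepsilon,1\}$, and put $\kappa=(\pi-p)/(2\pi)$. Choose $\eta>0$ with
$$4\eta<\min\{\pi-p,\ \kappa(1/2-p)\}.$$
For each $\ell\ge1$, fix a finite field $\mathbb F^{(\ell)}$ with at least $\ell/\eta$ elements.

*The task.* A *secret of order $\ell$* is a polynomial $s\in\mathbb F^{(\ell)}[T]$ of degree at most $\ell$ whose coefficient of $T^\ell$ is $0$ or $1$. The task is to output this coefficient, which we call the *label*.

With probability $\pi$, an example from $D_s$ is the *name* $(\ell,s)$. Otherwise it is $(\ell,u,s(u))$ for a uniform $u\in\mathbb F^{(\ell)}$. Distinct polynomials of degree at most $\ell$ agree on at most $\ell$ points. So $D_s$ gives mass at most $\eta$ to the support of any other $D_{s'}$.

*Online attackers.* Let $t_0=\lfloor(1-\kappa)m\rfloor$. Call a time $t\le t_0$ *confirmed* if $z_t$ names a secret $s'$ and more than half of $z_{t+1},\dots,z_m$ lie in the support of $D_{s'}$. The algorithm outputs the label of the secret named at the earliest confirmed time.

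Let $m\ge1/\eta$. By Hoeffding's inequality, the following both hold except with probability $2me^{-2\eta^2m}$.

1. For every $t\le m$, the clean examples $x_1,\dots,x_t$ include at least $\pi t-\eta m$ names.
2. Whenever $z_t$ names a false secret $s'$, at most $2\eta m$ of $x_{t+1},\dots,x_m$ lie in the support of $D_{s'}$.

Item 2 uses the fact that $z_t$ is independent of the later clean examples.

Let $t^*$ be the first time the true name appears in $z$. By item 1, suppressing it through time $t_0$ would take at least
$$\pi t_0-\eta m\ge(\pi+p)m/2-2\eta m>pm$$
changes. So $t^*\le t_0$.

For $t\le t^*$, every clean name before time $t$ has been changed. Hence the number of changes after time $t$ is at most
$$pm-\pi(t-1)+\eta m\le p(m-t)+2\eta m .$$
Since $m-t\ge\kappa m$, the choice of $\eta$ gives $p(m-t)+4\eta m<(m-t)/2$. It follows that $t^*$ is confirmed and, using item 2, that no earlier time is. So the output is correct.

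*Nasty attackers.* Against an algorithm with $n$ samples, use secrets of order $n$. Independently draw uniform points $u_1,\dots,u_n$, a set $S\subseteq[n]$ containing each position independently with probability $\pi$, and a uniform secret $s_0$ with label $0$. Put
$$s_1=s_0+\prod_{i=1}^n(T-u_i).$$
Then $s_1$ is a uniform secret with label $1$, independent of $(u,S)$.

For $\sigma\in\{0,1\}$, let $x^\sigma$ contain the name of $s_\sigma$ at the positions in $S$, and $(n,u_i,s_\sigma(u_i))$ at every other position $i$. Given $s_\sigma$, this is a clean sample from $D_{s_\sigma}$. The two samples agree outside $S$.

Form $z$ by copying each position from $x^0$ or $x^1$ according to an independent fair coin. The Hamming distance from $z$ to either sample has distribution $\mathrm{Bin}(n,\pi/2)$. For large $n$, it is at most $\varepsilon n$ with probability at least $0.95$.

Given $(s_\sigma,x^\sigma)$, the attacker draws $z$ from its conditional distribution and outputs it if the budget allows. Without a budget, the algorithm's input has the same distribution under both labels. Its average failure probability is therefore at least $0.45$. ∎

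## 5 Open Questions

**Testing at very different rates.** For $\varepsilon\ll p$, the worst-case ratio $n/m$ for testing lies between $\Omega(\varepsilon^2/p^3)$ and $O(1+\varepsilon/p^2)$. Does online robustness at rate $p$ imply nasty robustness at rate $p^{3/2}$ with $O(m)$ samples?

**Efficient domain-free reductions.** The reduction of Corollary 2 only subsamples, but that of Corollary 3 searches over modified samples. Can the latter be made efficient?

**Valiant's attacker.** Construction 1 decides whether to replace an example after seeing it, which malicious noise does not permit. Does robustness to malicious noise imply robustness to fully adaptive insertions, with a sample size linear in $m$?
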